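# Box-Restricted Relevance for Multi-objective Integer Flows via a Nearest Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact algorithm of Sedeño-Noda for the Multi-objective Integer Minimum Cost Flow Problem rests on the following result. In a network with integer data and finite bounds, suppose that a flow minimizes one objective and has its cost vector outside a box of the search region. If some feasible flow has its vector in the box, then the residual network of the first flow contains a lexicographically negative cycle for weights determined by that flow and the box. We give a self-contained proof that uses neither flow decomposition, node potentials nor the Negative Cycle Optimality Theorem. It chooses a nearest flow of smaller weight and removes one circuit from it. The same argument covers boxes that leave no slack in the minimized objective. Together with one identity for reduced costs, it also proves the algorithm correct, given exact single-objective subroutines.

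*Keywords:* Multi-objective Integer Minimum Cost Flow; Exchange Arguments; Network Optimization.

## 1. Introduction

In the Multi-objective Integer Minimum Cost Flow Problem (MOIMCF), the integer flows of a capacitated network are compared by $q\ge 2$ linear costs, and one flow is sought for each nondominated cost vector; see Hamacher et al. [4] for a survey. Branch-and-bound methods for such problems compare lower bounds, often weighted sums [2, 10], with the boxes that describe the unexplored part of the objective space [5]. Sedeño-Noda [9] showed that, for flows, a box can be excluded by a single negative-cycle detection. This is the main result of [9], stated there as Theorem 4 and Proposition 5.

The proof in [9] cites the conformal decomposition theorem [1, Section 3.5] and sums over the circuits of a decomposition, once for a scalar inequality and once for its lexicographic form. A separate remark handles boxes without slack. As noted in [9], the test can also be read as an instance of the Negative Cycle Optimality Theorem [1, 6], whose usual proofs construct either a decomposition or shortest-path potentials. Citing that theorem would only move the work, since its nontrivial direction for integer flows is a special case of the result (Section 3.2).

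Our proof constructs neither object. The only fact about graphs that it needs is that a walk which can always be continued must repeat a node. The extremal device is classical. Conformally minimal directions underlie the test sets of Graver [3], and Onn [8, Lemma 3.4] obtains them by minimizing the $\ell_1$ norm. Moving two solutions towards each other is the exchange principle behind the optimality criterion for M-convex functions [7, Theorem 6.26]. We claim no novelty for this device or for the statement of Lemma 1. The box test, its weights and the algorithm are those of [9].

The contribution is a shorter derivation, in two parts. First, the main result of [9] is proved in full from the definitions (Theorem 1 and Corollary 1). Second, the correctness of the algorithm is derived from it without any decomposition of flows (Theorem 2).

Section 2 fixes the notation, Section 3 proves the main result, Section 4 proves correctness and Section 5 concludes.

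## 2. Flows and residual circuits

Let $G=(V,A)$ be a finite directed graph with integer node balances and arc costs $c_e\in\mathbb Z^q$. A *partition* $P$ is given by finite integer bounds $l^P\le h^P$, and $X(P)$ is the finite set of integer flows that meet the balances and these bounds. For $v\in\mathbb Z^A$ put $c(v)=\sum_e c_ev_e$, with components $c^1(v),\dots,c^q(v)$. The symbol $\le$ compares vectors componentwise. The symbol $\prec$ denotes the lexicographic order, which is total and invariant under translation.

For $x\in X(P)$ and $e=(i,j)$, the residual network $G_P(x)$ has the arc $e^+=(i,j)$ of cost $c_e$ if $x_e<h^P_e$, and the arc $e^-=(j,i)$ of cost $-c_e$ if $x_e>l^P_e$. These two arcs are *twins*. A *circuit* $w$ is a simple directed cycle. We also write $w$ for the vector in $\mathbb Z^A$ to which each $e^+\in w$ contributes $+1$, and each $e^-\in w$ contributes $-1$, in coordinate $e$. Thus the cost of $w$ is $c(w)$, denoted by $\gamma(w)$ in [9], and $x+w\in X(P)$.

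**Definition 1** (Difference network). *For $x,y\in X(P)$, let $D(x,y)$ be the subnetwork of $G_P(x)$ formed by the arcs $e^+$ with $y_e>x_e$ and the arcs $e^-$ with $y_e<x_e$. Let $[x,y]$ be the set of flows of $X(P)$ whose value on every arc $e$ lies between $x_e$ and $y_e$.*

A circuit changes no balance, and distinct integers differ by at least one. Hence every circuit $w$ of $D(x,y)$ satisfies

$$x+w\in[x,y],\qquad y-w\in[x,y],\qquad \|(y-w)-x\|_1<\|y-x\|_1. \tag{1}$$

## 3. Box-restricted relevance

### 3.1. The nearest-flow argument

**Lemma 1** (Nearest flow). *Let $f:\mathbb Z^A\to\mathbb Z^k$ be linear, and let $x,y\in X(P)$ satisfy $f(y)\prec f(x)$. Then $D(x,y)$ contains a circuit $w$ with $f(w)\prec0$.*

*Proof.* Among the flows $z\in[x,y]$ with $f(z)\prec f(x)$, choose one with $\|z-x\|_1$ minimum. Since $z\ne x$, the network $D(x,z)\subseteq D(x,y)$ has an arc. Since $x$ and $z$ have the same balances, every node entered by an arc of $D(x,z)$ is also left by one. Following arcs until a node repeats gives a circuit $w$. By (1), $z-w$ lies in $[x,y]$ and is nearer to $x$ than $z$ is. Therefore

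$$f(z)-f(w)\succeq f(x)\succ f(z),$$

and $f(w)\prec0$. $\square$

The *box* of $u\in\mathbb Z^q$ is the set of vectors $p\le u-\mathbf 1$. Given a flow $x$ and an objective $s$, define as in [9]

$$B_s=u_s-1-c^s(x),\qquad B_r=c^r(x)-u_r+1\quad(r\ne s),$$

and, for a chosen $r\neq s$, the linear weight

$$\theta(v)=\bigl(B_r\,c^s(v)+B_s\,c^r(v),\ c^r(v)\bigr).$$

**Theorem 1** (Box-restricted relevance). *Let $x$ minimize $c^s$ over $X(P)$, and let $y\in X(P)$ satisfy $c(y)\le u-\mathbf 1$. Then*

(i) *$B_s\ge0$, and $0\le c^s(w)\le B_s$ for every circuit $w$ of $D(x,y)$;*

(ii) *if $c(x)\not\le u-\mathbf 1$, then $B_r\ge1$ for some $r\ne s$, and for every such $r$ the network $D(x,y)$ contains a circuit $w$ with $\theta(w)\prec0$.*

*Proof.* (i) We have $B_s\ge c^s(y)-c^s(x)\ge0$. By (1), both $x+w$ and $y-w$ are feasible, so neither is cheaper than $x$ for $c^s$. This gives $0\le c^s(w)\le c^s(y)-c^s(x)\le B_s$.

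(ii) Since $B_s\ge 0$, a component of $c(x)$ that exceeds the box has an index $r\ne s$, and then $B_r\ge1$. For any such $r$, the inequalities $c^s(y-x)\le B_s$ and $c^r(y-x)\le-B_r$ give

$$\theta(y-x)\le(0,-B_r)\prec0. \tag{2}$$

Apply Lemma 1 with $f=\theta$. $\square$

### 3.2. The forms of the test

The theorem is complete at this point. The next corollary translates it into the formulations of [9].

**Corollary 1** (Box test). *Let $x$ minimize $c^s$ over $X(P)$, and suppose that $B_s\ge0$ and $B_r\ge1$, where $r\ne s$.*

(i) *A circuit $w$ of $G_P(x)$ has $\theta(w)\prec0$ if and only if*

$$B_r\,c^s(w)+B_s\,c^r(w)\le0\quad\text{and}\quad c^r(w)<0. \tag{3}$$

(ii) *If no circuit of $G_P(x)$ satisfies both (3) and $c^s(w)\le B_s$, then no flow of $X(P)$ has its vector in the box of $u$.*

(iii) *Suppose that $y\in X(P)$ has its vector in the box, and that a conformal decomposition is given: $y-x=\sum_t\lambda_tw_t$, with positive integers $\lambda_t$ and circuits $w_t$ of $D(x,y)$. Then $0\le c^s(w_t)\le B_s$ for all $t$, and some $w_t$ satisfies (3).*

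*Proof.* (i) Condition (3) clearly implies $\theta(w)\prec0$. Conversely, $\theta(w)\prec 0$ gives the first inequality of (3). Since $x+w$ is feasible, $c^s(w)\ge0$. Thus $c^r(w)\ge0$ would make both components of $\theta(w)$ nonnegative, which is impossible.

(ii) This is the contrapositive of Theorem 1, by (i).

(iii) The bounds are Theorem 1(i). By (2), $\sum_t\lambda_t\theta(w_t)\prec0$, so some term is negative, and (i) applies. $\square$

Theorem 1 and Corollary 1(iii) contain Theorem 4 of [9]. Part (iii) is the summation step of [9]. We include it only because that theorem is phrased in terms of a given decomposition, and nothing else here uses it. Parts (i) and (ii) contain Proposition 5 of [9] and its extension to $B_s=0$. Applied to each box, part (ii) gives Corollary 1 of [9].

Finally, take $q=2$, $c^1=0$, $s=1$ and $u=(1,c^2(x))$. Then $\theta=(0,c^2)$, and Theorem 1 says that an integer flow which is not optimal for $c^2$ has a negative residual cycle. This is the special case mentioned in the introduction.

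## 4. Correctness of the algorithm

This section is not needed for Theorem 1. It shows that the correctness theorem [9, Theorem 5] can also be proved without decomposing flows.

### 4.1. Reduced costs

Let $f$ be a linear cost, scalar or lexicographic, and let $d$ be node potentials. A residual arc $a=(i,j)$ with original arc $e(a)$ has reduced cost $\bar f_a=f_a+d_i-d_j$. For $x,y\in X(P)$ the balances agree, so the potentials cancel and

$$f(y)-f(x)=\sum_{a\in D(x,y)}|y_{e(a)}-x_{e(a)}|\,\bar f_a .$$

Call $d$ *valid* for $x$ if $\bar f\succeq0$ on $G_P(x)$. In that case $x$ minimizes $f$ over $X(P)$, and

$$\bar f_a\preceq f(y)-f(x)\qquad\text{for every }a\in D(x,y). \tag{4}$$

For each $k$, a nonempty partition stores a *representative* $x^k$ with valid potentials for the cost $(c^k,\dots,c^q,c^1,\dots,c^{k-1})$. The first component of the reduced cost of $a$ is written $\bar c^{\,k}_a$. It is nonnegative, so (4) holds for $f=c^k$ and $x=x^k$.

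Representatives may be computed by any exact minimum cost flow routine that returns valid potentials or detects infeasibility. The successive shortest path method [1] does so. The particular update for a child in [9] is one step of this method, and it is checked as follows.

Suppose that the child forces the flow on $e(a)$ to move by at least one unit from $x$ in the direction of $a=(i,j)$. Suppose also that $a$ lies on a circuit that avoids its twin. Delete $a$ and its twin, and take a shortest simple $j$–$i$ path $\pi$ for $\bar f$. Let $\delta_v$ be the smaller of the distances from $j$ to $v$ and from $j$ to $i$. Augment one unit along $a\cup\pi$ and replace $d$ by $d+\delta$.

Every undeleted arc $b=(v,v')$ satisfies $\delta_{v'}\preceq\delta_v+\bar f_b$, with equality on $\pi$. Hence these arcs and the twins of the arcs of $\pi$ have nonnegative new reduced costs. The new reduced cost of $a$ is $\bar f_a+\delta_i\succeq0$, and the new bound excludes its twin. The potentials are therefore valid, and the augmented flow is optimal in the child.

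### 4.2. The method

The algorithm keeps an incumbent set $U$ of feasible flows. A vector $p$ is *new* if no $z\in U$ has $c(z)\le p$. A flow offered to $U$ is inserted if its vector is new, and the flows it dominates are then removed. Thus the members of $U$ have pairwise incomparable vectors, and a vector that is not new never becomes new. Every representative is offered when it is computed. Other feasible flows may be offered between steps, which covers the warm start and the probing of [9].

The procedure of Klamroth et al. [5] maintains a finite family $\mathcal N$ such that a feasible vector is new if and only if it lies in the box of some $u\in\mathcal N$. Fix a finite family $\mathcal L$ of nonnegative weight vectors that includes the unit vectors. A bound $u\in\mathcal N$ is *live* for $P$ if

- $\min_{y\in X(P)}\mu\cdot c(y)\le\mu\cdot(u-\mathbf 1)$ for every $\mu\in\mathcal L$, and
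- no $u'\ge u$ is recorded as *certified* for $P$ or for an ancestor of $P$.

**Algorithm 1** (The method of [9]). Start with $H=\{P^0\}$, where $P^0$ has the original bounds. While $H\neq\emptyset$, remove any partition $P$ from $H$ and perform the following steps. Then return $U$.

1. *Pruning.* Discard $P$ if it has no live bound. This test may also be applied before a partition enters $H$.
2. *Fixing.* Put $S_k=\max\{u_k-1:u\text{ live}\}-c^k(x^k)$. For every $k$ and every arc $a$ of $G_P(x^k)$ with $\bar c^{\,k}_a>S_k$, tighten a bound so that the flow on $e(a)$ cannot move from $x^k_{e(a)}$ in the direction of $a$. Discard $P$ if it becomes empty, and otherwise reoptimize.
3. *Detection.* For each live $u$, choose $s$, put $x=x^s$ and choose $r\ne s$ with $B_r\ge1$. Ignore the arcs $a$ of $G_P(x)$ for which some $k$ satisfies $x^k_{e(a)}=x_{e(a)}$ and $\bar c^{\,k}_a>u_k-1-c^k(x^k)$. Search the remaining network for a circuit that is negative for $\theta$, or for $c^r$ if $B_s=0$. If one is found, go to step 4. Otherwise certify $u$. Discard $P$ when no live bound remains.
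4. *Branching.* Choose an arc $a$ of the circuit, with $e=e(a)$. Split $P$ by $y_e\ge x_e+1$ or $y_e\le x_e$ if $a=e^+$, and by $y_e\le x_e-1$ or $y_e\ge x_e$ if $a=e^-$. Compute the representatives of both parts and insert the parts into $H$.

The index $r$ in step 3 exists, because a live bound has $B_s\ge0$ and $c(x^s)$ is not new.

The *basic variant* of [9] fixes $s$ and omits step 2. It prunes $P$ when some $z\in U$ satisfies $c^k(z)\le c^k(x^k)$ for all $k$. In step 3 it searches $G_P(x^s)$ for a circuit that is negative for some $c^r$, $r\ne s$, and discards $P$ if there is none.

**Theorem 2** (Correctness). *On a feasible instance with integer data and finite bounds, and with exact minimum cost flow and negative-cycle subroutines, Algorithm 1 and its basic variant terminate. They return exactly one flow for each nondominated vector, and no other flow.*

*Proof.* A circuit used in step 4 has nonzero cost. It therefore contains no pair of twins, since a circuit containing twins has only those two arcs. One part of the split thus contains $x+w$ and the other contains $x$. Consequently every iteration decreases the nonnegative integer $\sum_{P\in H}(2|X(P)|-1)$, and the algorithm terminates.

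Certificates are correct. Indeed, let $y\in X(P)$ have its vector in the box examined in step 3. If $a\in D(x,y)$ and $x^k_{e(a)}=x_{e(a)}$, then $a\in D(x^k,y)$, and (4) gives $\bar c^{\,k}_a\le u_k-1-c^k(x^k)$. So no arc of $D(x,y)$ is ignored. By Theorem 1 and Corollary 1(i), $D(x,y)$ contains a circuit that is negative for both $\theta$ and $c^r$, and $u$ is not certified. A box that contains no vector of $X(P)$ keeps this property when the box or the partition shrinks.

It follows that every new vector of $X(P)$ lies in the box of a live bound, so steps 1 and 3 discard no flow with a new vector. Such a flow $y$ also has $c^k(y)-c^k(x^k)\le S_k$ for all $k$, so it survives step 2 by (4).

In the basic variant, a discarded partition satisfies $c(z)\le c(y)$ for all $y\in X(P)$, for a flow $z$ that has been offered to $U$. This is immediate for pruning. After an unsuccessful search it holds with $z=x^s$, by Lemma 1 applied to each $c^r$. Again no flow with a new vector is lost.

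Hence no feasible vector is new at termination: every feasible flow $y$ has some $z\in U$ with $c(z)\le c(y)$. If $c(y)$ is nondominated, equality holds. Since the vectors of $U$ are pairwise incomparable, none is repeated and none is dominated by a feasible vector. $\square$

## 5. Conclusions

The box test of [9] follows from the observation that a circuit $w$ of $D(x,y)$ can be both added to $x$ and removed from $y$. Comparing the two resulting flows with $x$ bounds $c^s(w)$. Taking the second flow as near to $x$ as possible among those of smaller weight makes $\theta(w)$ negative.

The argument of [9] is already short once conformal decomposition is granted, so the saving lies mainly in not needing that theorem. Of its proof, only the search for one circuit remains. The repeated extraction of circuits, their multiplicities and the summation over them are not needed to obtain the negative cycle. The algorithm and its running time are unchanged.

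## References

[1] R.K. Ahuja, T.L. Magnanti, J.B. Orlin, *Network Flows: Theory, Algorithms, and Applications*, Prentice Hall, 1993.

[2] N. Forget, S.N. Parragh, Enhancing branch-and-bound for multi-objective 0-1 programming, arXiv:2210.05385 (2022).

[3] J.E. Graver, On the foundations of linear and integer linear programming I, *Mathematical Programming* 9 (1975) 207–226.

[4] H.W. Hamacher, C.R. Pedersen, S. Ruzika, Multiple objective minimum cost flow problems: A review, *European Journal of Operational Research* 176(3) (2007) 1404–1422.

[5] K. Klamroth, R. Lacour, D. Vanderpooten, On the representation of the search region in multi-objective optimization, *European Journal of Operational Research* 245(3) (2015) 767–778.

[6] M. Klein, A primal method for minimal cost flows with applications to the assignment and transportation problems, *Management Science* 14(3) (1967) 205–220.

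[7] K. Murota, *Discrete Convex Analysis*, SIAM, Philadelphia, 2003.

[8] S. Onn, Circuit and Graver walks and linear and integer programming, arXiv:2410.00656 (2024).

[9] A. Sedeño-Noda, Solving the Multi-objective Integer Minimum Cost Flow Problem via Circulations, Optimization Online, 2026.

[10] F. Sourd, O. Spanjaard, A multiobjective branch-and-bound framework: application to the biobjective spanning tree problem, *INFORMS Journal on Computing* 20(3) (2008) 472–484.
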